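\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\let\theta\vartheta
\let\phi\varphi
\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_n}
\newcommand{\oQ}{\overline Q}
\newcommand{\oO}{\overline\Omega}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\umin}{u_{\rm min}}
\newcommand{\umax}{u_{\rm max}}
\newcommand{\J}{\mathcal J}
\newcommand{\Jrel}{\overline{\mathcal J}}
\newcommand{\W}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\ow}{\overline w}
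\newcommand{\uw}{\underline w}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Optimal control of a phase field system\\ with a discontinuous interface cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distributed control of a three-dimensional Caginalp system with a regular or logarithmic-type potential. The cost measures the symmetric difference between the diffuse interface $\{|\phi|\le\eps\}$ and a measurable target set $E$, and may also track the temperature. Its integrand is discontinuous, and the known first order conditions concern smooth approximations of it. We prove conditions of Fritz John type for the cost itself, provided that the initial interface is regular and that the optimal phase has no degenerate critical point on $\{|\phi|=\eps\}\cap\partial E$. The adjoint system is driven by a surface measure on $\{|\phi|=\eps\}$ and by a measure on the degenerate points. This follows from a multiplier rule for integrands of bounded variation in $\phi$, which contains the known theorem for smooth costs. Optimal controls exist under a condition on the data that excludes flat level sets outside $E$. Examples show that this condition, the condition on $\partial E$ and the measure on the degenerate points cannot be omitted.

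\medskip\noindent{\bf Key words:} Phase field system, singular potentials, optimal control, discontinuous cost functional, optimality conditions, unique continuation.

\medskip\noindent{\bf AMS (MOS) Subject Classification:} 49K20, 49J20, 35K55, 35B60, 80A22.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with boundary $\Gamma$, and put $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\Gamma$. We study the Caginalp system \cite{Cag}
\begin{align}
&\dt\theta-\Delta\theta+\dt\phi=mu,\qquad \dt\phi-\Delta\phi+\gamma(\phi)=\theta\qquad\text{in }Q,\label{state}\\
&\theta=\dn\phi=0\quad\text{on }\Sigma,\qquad \theta(0)=\theta_0,\quad\phi(0)=\phi_0\quad\text{in }\Omega,\label{bc}
\end{align}
for the temperature $\theta$ and the order parameter $\phi$. The weight $m\ge0$ locates the heater, and the control $u$ ranges over a box $\Uad$. The function $\gamma$ is the derivative of a potential such as
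\[
\tfrac14(r^2-1)^2\qquad\text{or}\qquad (1+r)\ln(1+r)+(1-r)\ln(1-r)-cr^2 .
\]

Colli, Gilardi, Marinoschi and Rocca \cite{CGMR} posed the problem of steering the diffuse interface $\{|\phi|\le\eps\}$ towards a given set $E\subset Q$. If $g$ and $\chi_E$ are the characteristic functions of $[-\eps,\eps]$ and of $E$, their cost is
\begin{equation}\label{JE}
\J_E(u):=\frac12\int_Q(g(\phi)-\chi_E)^2+\frac\kappa2\int_Q(\theta-\theta_Q)^2 .
\end{equation}
The first integral is the volume of $E\,\triangle\,\{|\phi|\le\eps\}$. Because $g$ jumps, they replaced it by an approximation. They proved existence of optimal controls for continuous $g$ and, as their main theorem, first order conditions for $g\in C^1$; see also their review \cite{CGMR2}.

Here we treat \eqref{JE} itself. Two difficulties arise. First, $\J_E$ can fail to be lower semicontinuous at states for which $\{|\phi|=\eps\}$ has positive volume. Second, even if that set is null, the increments of $\J_E$ can be much larger than those of the control when $\pm\eps$ is a critical value of $\phi$. Our results are as follows.

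\emph{Existence.} By unique continuation we confine all level sets of positive volume to a set determined by the data. An optimal control exists if $E$ covers that set (Theorem~\ref{thm:exE}). This is the case, for instance, if the heater is a ball compactly contained in $\Omega$, all admissible controls are positive, and $\gamma(\pm\eps)\ne0$.

\emph{Optimality conditions.} Let $\phi^*$ be an optimal phase and $D:=(\dt,\nabla)$. Call a point of $Q$ degenerate if $D\phi^*$ vanishes there and the spatial Hessian of $\phi^*$ is singular; Section~\ref{sec:results} gives the definition on $\partial Q$. Assume that the initial interface is regular and that no degenerate point of $\{|\phi^*|=\eps\}$ lies on $\partial E$. Then the pointwise minimum principle of \cite{CGMR} holds (Theorem~\ref{thm:E}), with the source $(g(\phi^*)-\chi_E)g'(\phi^*)$ of the adjoint system replaced by the measure
\[
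\sign(\phi^*)\bigl(\hat\chi-\tfrac12\bigr)\Bigl(\lambda\,\frac{\mathcal H^3}{|D\phi^*|}+\nu\Bigr)\qquad\text{on }\{|\phi^*|=\eps\}.
\]
Here $\lambda\in\{0,1\}$ is the cost multiplier, $\hat\chi$ is a version of $\chi_E$ with values in $[0,1]$ on $\partial E$, and $\nu\ge0$ lives on the degenerate points. No regularity of $E$ is needed, and away from $\partial E$ the level set may be arbitrarily singular. We deduce this from Theorem~\ref{thm:main}, which allows every $g$ of bounded variation and reduces to the theorem of \cite{CGMR} for $g\in C^1$. If the half-widths $\eps-b$ and $\eps+b$ are used inside and outside $E$, then for almost every $b$ the conditions hold with $\lambda=1$ and with no assumption on the level sets (Theorem~\ref{thm:ae}).

\emph{Counterexamples.} Theorem~\ref{thm:examples} shows that optimal controls need not exist, that $\nu$ may be nonzero, and that there may be no measure multiplier at all if degenerate points lie on $\partial E$.

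We do not treat the double obstacle potential, and we exclude $\lambda=0$ only under a linearized Slater condition, which is void if there are no degenerate points on $\{|\phi^*|=\eps\}$.

The control theory of Caginalp systems goes back to \cite{HJ}. More recent work covers fractional operators \cite{CGS}, thermal memory and the double obstacle potential \cite{CSS1,CSS2}, and tumor growth \cite{CCR}. Interface control for the Penrose--Fife model is studied in \cite{CMR}. As far as we know, none of this literature gives existence or optimality conditions for \eqref{JE}. Discontinuous integrands depending on the \emph{control} appear in \cite{CW}. The closest results for integrands that jump in the \emph{state} concern the time crisis problem for ordinary differential equations; see \cite{BP}, and \cite{BBR} for a weakening of the transversality hypothesis.

Several of our tools are borrowed. The formula for the derivative of the volume of a regular sublevel set is classical (see, e.g., \cite{Ury}). The separation argument follows Dubovitskii and Milyutin \cite{DM}, and measure multipliers are familiar from state constrained problems \cite{Cas}. The use of a monotone value function is Clarke's calmness argument \cite{Cla}. The passage from zero sets of positive measure to zeros of infinite order imitates the elliptic argument of \cite{dFG}.

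Section~\ref{sec:results} contains the assumptions and all the statements. Section~\ref{sec:state} deals with the state system and Section~\ref{sec:ex} with existence. The variations of the cost are estimated in Section~\ref{sec:var}, and the optimality conditions are derived in Section~\ref{sec:opt}. The counterexamples are in Section~\ref{sec:examples}.

\section{Statement of the problem and results}\label{sec:results}

The set $\Omega$ is open, bounded, connected and of class $C^{1,1}$. We write $z=(t,x)$, and $D^2$ is the Hessian in $x$. Neighborhoods of points of $\oQ$ are relative to $\oQ$. We set
\[
H:=L^2(\Omega),\qquad \W_r:=W^{1,r}(0,T;L^r(\Omega))\cap L^r(0,T;W^{2,r}(\Omega)).
\]
Throughout the paper we make the assumptions used in \cite{CGMR} for the optimality conditions. Namely, $\gamma=\beta+\pi$, where $\pi\in C^2(\R)$ is Lipschitz continuous and $\beta$ is the subdifferential of a convex l.s.c.\ function $\hat\beta:\R\to[0,+\infty]$ with $\hat\beta(0)=0$. The domain $D(\beta)$ is an open interval, on which $\beta$ is single-valued and of class $C^2$. Moreover,
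\begin{gather*}
0\le m\in L^\infty(\Omega),\qquad \theta_0\in H^1_0(\Omega)\cap L^\infty(\Omega),\qquad \kappa\ge0,\qquad\theta_Q\in L^2(Q),\\
\phi_0\in H^2(\Omega),\qquad \dn\phi_0=0,\qquad\beta(\phi_0)\in L^\infty(\Omega),\\
\Uad:=\{u\in L^\infty(Q):\umin\le u\le\umax\text{ a.e.}\},
\end{gather*}
where $\umin\le\umax$ belong to $L^\infty(Q)$. The following facts are proved in \cite[Sections 2--4]{CGMR}.

\begin{proposition}\label{prop:known}
For $u\in L^\infty(Q)$, problem \eqref{state}--\eqref{bc} has a unique solution with
\[
\theta\in\W_2\cap L^\infty(Q),\qquad \phi\in W^{1,\infty}(0,T;H)\cap H^1(0,T;H^1(\Omega))\cap L^\infty(0,T;H^2(\Omega)).
\]
If $u$ ranges over a bounded set, these norms stay bounded and the values of $\phi$ stay in a compact subset of $D(\beta)$. If $u_n\to u$ weakly star, the states converge strongly in $L^2(Q)\times C(\oQ)$.
\end{proposition}

We consider cost functionals of the form
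\begin{equation}\label{J}
\begin{gathered}
\J(u):=\int_QF(z,\phi(z))\,dz+\frac\kappa2\int_Q(\theta-\theta_Q)^2,\\
F(z,r):=F_0(z,r)+\sum_{j=1}^Nw_j(z)\,G_j(e_jr).
\end{gathered}
\end{equation}
Here $N\ge0$, $e_j\in\{-1,1\}$, $0\le w_j\in L^\infty(Q)$, and $G_j:\R\to\R$ is bounded and nondecreasing, \emph{not necessarily continuous}. The function $F_0$ is measurable in $z$ and $C^1$ in $r$, with $\sup_{|r|\le k}(|F_0|+|\partial_rF_0|)(\cdot,r)\in L^1(Q)$ for every $k$.

The integrand $\frac12(g(r)-\chi(z))^2$ has this form with $N=0$ if $g\in C^1$ and $\chi\in L^2(Q)$. By the Jordan decomposition of $g$ and $g^2$, it also has this form if $g$ is of bounded variation and $\chi\in L^\infty(Q)$. For $\eps>0$ and a measurable $E\subset Q$, the cost $\J_E$ corresponds to $F_0=-\frac12(1-\chi_E)$ and
\begin{equation}\label{model}
\begin{aligned}
&w_1=w_2=\tfrac12\chi_E,&&G_1=G_2=\chi_{(\eps,\infty)},&&e_1=-e_2=1,\\
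&w_3=w_4=\tfrac12(1-\chi_E),\quad&&G_3=G_4=\chi_{[-\eps,\infty)},\quad&&e_3=-e_4=1.
\end{aligned}
\end{equation}
Taking $G_3=G_4=\chi_{(-\eps,\infty)}$ instead gives the relaxed cost
\[
\Jrel_E(u):=\J_E(u)-\tfrac12\bigl|\{|\phi|=\eps\}\setminus E\bigr| .
\]

We begin with existence. Let $\Omega_0$ be the largest open subset of $\Omega$ in which $m=0$ a.e., and let $\Omega_*$ be the union of those components of $\Omega_0$ whose closure meets $\Gamma$. For $a\in D(\beta)$ put
\[
P_a:=\begin{cases}\{m\umin\le0\le m\umax\}\setminus\bigl((0,T)\times\Omega_*\bigr)&\text{if }\gamma(a)\ne0,\\ \{m\umin\le0\le m\umax\}&\text{if }\gamma(a)=0,\end{cases}
\]
and put $P_a:=\emptyset$ for $a\notin D(\beta)$. These subsets of $Q$ depend only on the data.

\begin{theorem}\label{thm:ex}
For every $u\in\Uad$ and $a\in\R$, the set $\{\phi=a\}\setminus P_a$ is null. If, for every $a$, the function $F(z,\cdot)$ is l.s.c.\ at $a$ for a.a.\ $z\in P_a$, then $\J$ attains its minimum on $\Uad$.
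\end{theorem}

\begin{theorem}\label{thm:exE}
Let $P:=P_\eps\cup P_{-\eps}$. The functional $\Jrel_E$ attains its minimum on $\Uad$, and the following hold.

i) If $|P\setminus E|=0$, then $\J_E=\Jrel_E$ on $\Uad$. In particular, $\J_E$ attains its minimum.

ii) If $m>0$ and $\umin<0<\umax$ a.e.\ in $P$, then $\inf\J_E=\min\Jrel_E$.

iii) Let $g_n:\R\to[0,1]$ be continuous and converge to $g$ pointwise, and locally uniformly in $\R\setminus\{\pm\eps\}$. Let $u_n$ minimize \eqref{JE} with $g_n$ in place of $g$. Under the hypothesis of either i) or ii), the minimum values tend to $\inf\J_E$, and every weak star cluster point of $\{u_n\}$ minimizes $\Jrel_E$.
\end{theorem}

Part iii) applies to the approximation proposed in \cite{CGMR}.

We turn to optimality conditions. Let $u^*\in\Uad$ have state $(\theta^*,\phi^*)$. By Lemma~\ref{lem:reg} below, $D\phi^*$ is continuous in $(0,T]\times\oO$ and $D^2\phi^*$ is continuous in $Q$. Let $\cR$ be the set of points $z=(t,x)\in\oQ$ that satisfy at least one of the following conditions:
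\begin{itemize}
\item[(R1)] $\nabla\phi^*$ is continuous near $z$ and $\nabla\phi^*(z)\ne0$;
\item[(R2)] $0<t<T$ and $\dt\phi^*(z)\ne0$;
\item[(R3)] $z\in Q$ and $\det D^2\phi^*(z)\ne0$.
\end{itemize}
This set is open in $\oQ$. The points of $\oQ\setminus\cR$ are called \emph{degenerate}. With $\mathcal H^3$ denoting Hausdorff measure, define
\begin{equation}\label{sigma}
\sigma_r(A):=\int_{A\cap Q\cap\{\phi^*=r,\ D\phi^*\ne0\}}\frac{d\mathcal H^3}{|D\phi^*|},\qquad \omega_j:=\int_\R\sigma_{e_ja}\,dG_j(a),
\end{equation}
where $dG_j$ is the Stieltjes measure. These are Radon measures on $\cR$ by Lemma~\ref{lem:level}. Let $\ow_j(z)$ and $\uw_j(z)$ be the limits, as $\eta\searrow0$, of the essential supremum and infimum of $w_j$ on $B_\eta(z)\cap Q$. Let $\supp w_j\subset\oQ$ be the essential support, and set
\[
y_j:=e_j\phi^*,\qquad I_j:=\{z\in\supp w_j:\ y_j(z)\in\supp dG_j\}.
\]
A \emph{$j$-th multiplier} is a finite nonnegative measure $\mu_j$ on $\oQ$ such that
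\begin{equation}\label{mult}
\supp\mu_j\subset I_j\qquad\text{and}\qquad \uw_j\,\omega_j\le\mu_j\le\ow_j\,\omega_j\quad\text{on }\cR .
\end{equation}
Finally, let $K_j$ be the set of points of $I_j$ that have \emph{no} neighborhood $U$ with
\begin{equation}\label{thin}
\int_U\bigl(G_j(y_j+s)-G_j(y_j)\bigr)=O(s)\qquad\text{as }s\searrow0 .
\end{equation}
The set $K_j$ is compact, and it consists of degenerate points by Lemma~\ref{lem:level}. We write $K^\pm$ for the union of the $K_j$ with $e_j=\pm1$.

Let $\cZ$ be the space of pairs $(\Theta,\Phi)\in\W_2\times\W_3$ that vanish at $t=0$ and satisfy $\Theta=\dn\Phi=0$ on $\Sigma$. For $h\in L^\infty(Q)$, let $(\Theta_h,\Phi_h)\in\cZ$ solve the linearized system
\begin{equation}\label{lin}
\dt\Theta-\Delta\Theta+\dt\Phi=mh,\qquad \dt\Phi-\Delta\Phi+\gamma'(\phi^*)\Phi-\Theta=0 .
\end{equation}
Given $\lambda\ge0$ and a finite signed measure $\mu$ on $\oQ$, the adjoint system is
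\begin{gather*}
-\dt p-\Delta p-q=\lambda\kappa(\theta^*-\theta_Q),\\
-\dt q-\Delta q+\gamma'(\phi^*)q-\dt p=\lambda\,\partial_rF_0(\cdot,\phi^*)+\mu,
\end{gather*}
with the boundary and final conditions of \cite{CGMR}, understood by transposition. That is, $(p,q)\in L^2(Q)\times L^{3/2}(Q)$ and, for all $(\Theta,\Phi)\in\cZ$,
\begin{multline}\label{adj}
\int_Qp\,(\dt\Theta-\Delta\Theta+\dt\Phi)+\int_Qq\,(\dt\Phi-\Delta\Phi+\gamma'(\phi^*)\Phi-\Theta)\\
=\lambda\int_Q\bigl(\kappa(\theta^*-\theta_Q)\Theta+\partial_rF_0(\cdot,\phi^*)\Phi\bigr)+\int_{\oQ}\Phi\,d\mu .
\end{multline}
By Lemma~\ref{lem:lin}, problems \eqref{lin} and \eqref{adj} are uniquely solvable. The minimum principle reads
\begin{equation}\label{VI}
m(x)\,p(z)\,(v-u^*(z))\ge0\quad\text{for all }v\in[\umin(z),\umax(z)],\ \text{for a.a.\ }z\in Q.
\end{equation}
Local minimizers are always meant in $\Uad$ with the norm of $L^\infty(Q)$. Our main result is the following.

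\begin{theorem}\label{thm:main}
Let $u^*$ be a local minimizer of \eqref{J}.

i) Suppose that some $\hat u\in\Uad$ satisfies
\begin{equation}\label{slater}
\Phi_{\hat u-u^*}<0\ \text{ on }K^+\qquad\text{and}\qquad\Phi_{\hat u-u^*}>0\ \text{ on }K^-,
\end{equation}
which is automatic if $K^+=K^-=\emptyset$. Then there are measures $\mu_1,\dots,\mu_N$ satisfying \eqref{mult} such that \eqref{VI} holds for the solution of \eqref{adj} with $\lambda=1$ and $\mu=\sum_je_j\mu_j$.

ii) Suppose that there is no such $\hat u$, that $K^+\cap K^-=\emptyset$, and that $K^+\cup K^-$ does not meet $\{0\}\times\oO$. Then there is a measure $\mu$, with positive part supported in $K^+$ and negative part supported in $K^-$, such that the solution $(p,q)$ of \eqref{adj} with $\lambda=0$ is nonzero and satisfies \eqref{VI}.
\end{theorem}

For $N=0$, part i) is the optimality theorem of \cite{CGMR}. For the interface problem, put $\partial E:=\overline E\cap\overline{Q\setminus E}$, and let $Z:=\{|\phi^*|=\eps\}\setminus\cR$ be the set of degenerate points at the levels $\pm\eps$.

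\begin{theorem}\label{thm:E}
Assume that $\phi_0\in W^{2,6}(\Omega)$ and that $\nabla\phi_0\ne0$ on $\{x\in\oO:|\phi_0(x)|=\eps\}$. Let $u^*$ be a local minimizer of $\J_E$ or of $\Jrel_E$ such that $Z\cap\partial E=\emptyset$. Then there exist $\lambda\in\{0,1\}$, a finite measure $\nu\ge0$ on $Z$, and a Borel function $\hat\chi:\oQ\to[0,1]$, equal to $1$ on $\overline E\setminus\partial E$ and to $0$ outside $\overline E$, such that
\begin{equation}\label{muE}
\mu:=\sign(\phi^*)\bigl(\hat\chi-\tfrac12\bigr)\bigl(\lambda(\sigma_\eps+\sigma_{-\eps})+\nu\bigr)
\end{equation}
is a finite measure, and the solution of \eqref{adj} (in which $\partial_rF_0=0$) satisfies \eqref{VI} and $(\lambda,p,q)\ne0$. One can take $\lambda=1$ if \eqref{slater} holds, in particular if $Z=\emptyset$.
\end{theorem}

\begin{corollary}\label{cor:bang}
In Theorem~\ref{thm:E}, we have $u^*=\umin$ a.e.\ where $mp>0$, and $u^*=\umax$ a.e.\ where $mp<0$. If $\kappa=0$, then for a.a.\ $t$ and every component $A$ of $\{x\in\Omega:|\phi^*(t,x)|\ne\eps\}$, either $p(t)=q(t)=0$ in $A$, or $u^*(t)\in\{\umin(t),\umax(t)\}$ a.e.\ in $A\cap\{m>0\}$.
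\end{corollary}

The assumptions on $K^\pm$ can be exchanged for a generic shift of the thresholds. For $b\in\R$, let $\J^b$ be \eqref{J} with every $G_j$ replaced by $G_j(\cdot+b)$, and let $\cV(b):=\inf_{\Uad}\J^b$. The function $\cV$ is nondecreasing, hence differentiable almost everywhere.

\begin{theorem}\label{thm:ae}
If $\cV$ is differentiable at $b$, then every minimizer of $\J^b$ satisfies the conclusion of Theorem~\ref{thm:main}\,i) for the shifted functions, with $\sum_j\mu_j(\oQ)=\cV'(b)$. If all the $G_j$ are left continuous, then $\J^b$ has a minimizer for every $b$.
\end{theorem}

For $\Jrel_E$ and $|b|<\eps$, the shifted interface term is
\[
\tfrac12\bigl|E\cap\{|\phi|>\eps-b\}\bigr|+\tfrac12\bigl|\{|\phi|<\eps+b\}\setminus E\bigr| .
\]
The last statement shows that the restrictions above are not artifacts of the proofs. It applies to the quartic and the logarithmic double-well potentials when $\eps$ is smaller than the positive well.

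\begin{theorem}\label{thm:examples}
Suppose that $\gamma(r_0)=0$ for some $r_0\in D(\beta)$ with $r_0>\eps$. Take $m=1$, $\theta_0=0$, $\phi_0=r_0$ and $\umax=-\umin=M$, with $M$ large enough.

i) For every $\kappa\ge0$ there are $\theta_Q$ and an open set $E$ such that $\J_E$ has no minimizer. If $\kappa>0$, one can take $E=\emptyset$.

ii) For $\kappa=1$ there are $\theta_Q$ and a ball $E$ such that $\J_E$ has a unique minimizer, $Z\cap\partial E=\emptyset$, and every choice of multipliers in Theorem~\ref{thm:E} has $\nu\ne0$.

iii) For $\kappa=1$ there are $\theta_Q$ and a compact set $E$ such that $\J_E$ has a unique minimizer, and no $\lambda\ge0$ and finite signed measure $\mu$ give \eqref{adj}, \eqref{VI} and $(\lambda,p,q)\ne0$.
\end{theorem}

In the proofs, $c$ and $C$ are positive constants whose values may vary.

\section{The state system}\label{sec:state}

We use the following standard facts. Let $2\le r<\infty$. The solution of the heat equation with source in $L^r(Q)$, homogeneous Dirichlet or Neumann condition, and initial value in $W^{2,r}(\Omega)$ satisfying that condition, belongs to $\W_r$, with the corresponding estimate (see \cite[Ch.~IV]{LSU}; for $C^{1,1}$ domains combine \cite[Ch.~2]{Gri} and \cite{Lam}). The interior version holds for $1<r<\infty$. Elements of $\W_r$ are H\"older continuous on $\oQ$ if $r>5/2$, and so are their spatial gradients if $r>5$ \cite[Ch.~II, Lemma~3.3]{LSU}. Finally, since the gradient of a Sobolev function vanishes a.e.\ on its level sets,
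\begin{equation}\label{stamp}
\dt v=0,\quad\nabla v=0,\quad D^2v=0\qquad\text{a.e.\ on }\{v=a\},\quad\text{if }v\in\W_{2,\rm loc}.
\end{equation}

\begin{lemma}\label{lem:reg}
For $u\in\Uad$, the functions $\theta$ and $D\phi$ are continuous in $(0,T]\times\oO$. Moreover, $\theta$, $\phi$ and $\nabla\phi$ belong to $\W_{r,\rm loc}(Q)$ for all $r<\infty$. The Hessian $D^2\phi$ is continuous in $Q$ and locally bounded uniformly in $u$. If $\phi_0\in W^{2,6}(\Omega)$, then $\nabla\phi$ is continuous in $\oQ$.
\end{lemma}

\begin{proof}
The function $\dt\phi-\Delta\phi=\theta-\gamma(\phi)$ is bounded. This gives the last assertion, and $t\phi\in\W_r$ for all $r$. Next,
\[
(\dt-\Delta)(t^2\theta)=2t\theta+t^2(mu-\dt\phi)\in L^r(Q),
\]
so $t^2\theta\in\W_r$. The function $t^2\dt\phi$ is a weak solution of the Neumann problem with zero initial value and source $2t\dt\phi+t^2(\dt\theta-\gamma'(\phi)\dt\phi)\in L^r(Q)$. Hence it also lies in $\W_r$. Finally, $(\dt-\Delta)\nabla\phi=\nabla\theta-\gamma'(\phi)\nabla\phi$ is locally bounded, so $\nabla\phi\in\W_{r,\rm loc}$. All these bounds are uniform in $u$, and the embeddings give the continuity statements.
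\end{proof}

\begin{lemma}\label{lem:lin}
i) For $\alpha\in L^\infty(Q)$, the map
\[
(\Theta,\Phi)\mapsto(\dt\Theta-\Delta\Theta+\dt\Phi,\ \dt\Phi-\Delta\Phi+\alpha\Phi-\Theta)
\]
is an isomorphism of $\cZ$ onto $L^2(Q)\times L^3(Q)$. The norm of its inverse is bounded in terms of $\|\alpha\|_\infty$.

ii) Let $u^*\in\Uad$ and $h\in L^\infty(Q)$, and let $(\theta_s,\phi_s)$ be the state of $u^*+sh$. As $s\to0$,
\[
(\theta_s-\theta^*)/s\to\Theta_h\ \text{ in }L^2(Q),\qquad(\phi_s-\phi^*)/s\to\Phi_h\ \text{ in }C(\oQ).
\]
\end{lemma}

\begin{proof}
For data in $L^2(Q)^2$, test the first equation by $\Theta$ and the second by $\dt\Phi$. The coupling terms cancel, and the Galerkin method gives a unique solution in $\W_2\times\W_2$, as in \cite[Sections 3 and 5]{CGMR}. Then $\Theta,\Phi\in L^\infty(0,T;H^1(\Omega))\subset L^3(Q)$, and the $L^3$ estimate for the second equation proves i).

The difference quotients solve \eqref{lin} with $\gamma'(\phi^*)$ replaced by
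\[
\alpha_s:=\int_0^1\gamma'(\phi^*+\tau(\phi_s-\phi^*))\,d\tau .
\]
Their difference with $(\Theta_h,\Phi_h)$ solves the system with coefficient $\alpha_s$ and data $(0,(\gamma'(\phi^*)-\alpha_s)\Phi_h)$. By Proposition~\ref{prop:known}, $\alpha_s\to\gamma'(\phi^*)$ uniformly. So ii) follows from i) and $\W_3\subset C(\oQ)$.
\end{proof}

Since $\W_3\subset C(\oQ)$, the right-hand side of \eqref{adj} is a bounded functional on $\cZ$. Thus i) also gives the unique solvability of \eqref{adj}.

We need the following theorem of Escauriaza, Seregin and \v Sver\'ak \cite[Theorem~4.1]{ESS}; see also \cite{EF}. Let a vector-valued function $U$ of class $\W_2$ on $(0,T')\times B_R(0)$ satisfy
\[
|\dt U+\Delta U|\le C(|U|+|\nabla U|),\qquad |U(t,x)|\le C_n(|x|+\sqrt t)^n\quad\text{for all }n.
\]
Then $U(0,\cdot)=0$ in $B_R(0)$.

\begin{lemma}\label{lem:uc}
Let $O\subset\R\times\R^3$ be open, and let $U:O\to\R^k$ belong to $\W_{r,\rm loc}(O)$ for all $r<\infty$. Assume that $|\dt U-\Delta U|\le C(|U|+|\nabla U|)$ a.e., or that the same holds with $\dt U+\Delta U$. Then, for a.a.\ $t$ and on every component of $O_t:=\{x:(t,x)\in O\}$, the function $U(t,\cdot)$ either vanishes identically or is nonzero a.e.
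\end{lemma}

\begin{proof}
By time reversal it suffices to treat $\dt-\Delta$. For $z_0=(t_0,x_0)\in O$ put $C_\rho:=(t_0-\rho^2,t_0]\times B_\rho(x_0)$ and $M(\rho):=\sup_{C_\rho}|U|$. Call a zero $z_0$ of $U$ \emph{good} if $|C_\rho\cap\{U\ne0\}|=o(|C_\rho|)$ as $\rho\searrow0$. By Lebesgue's differentiation theorem for the parabolic distance $d$, almost every zero is good.

Apply the interior $L^r$ estimate to each component of $U$, absorb the gradient by interpolation, and rescale. For small $\rho$ this gives
\[
|U(z)-U(z')|\le C\,\bigl(d(z,z')/\rho\bigr)^{1/2}M(2\rho)\qquad\text{for }z,z'\in C_\rho .
\]
If $z_0$ is good, every point of $C_\rho$ is within distance $o(\rho)$ of a zero of $U$ in $C_\rho$. Hence $M(\rho)\le o(1)M(2\rho)$, and iteration gives $M(\rho)=O(\rho^n)$ for all $n$. By the theorem just quoted, $U(t_0,\cdot)$ vanishes in every ball $B_R(x_0)$ whose closure lies in $O_{t_0}$.

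For a.a.\ $t_0$, almost every zero of $U(t_0,\cdot)$ is good. Fix such a $t_0$, and a component $A$ of $O_{t_0}$ in which the zero set has positive measure. The interior $A'$ of this zero set is then nonempty. If $x\in A\cap\overline{A'}$, choose $R$ with $\overline{B_{3R}(x)}\subset A$, and a good point $x_0\in A'\cap B_R(x)$. Then $U(t_0,\cdot)=0$ in $B_{2R}(x_0)$, so $x\in A'$. Therefore $A'=A$.
\end{proof}

\begin{proposition}\label{prop:plateau}
For $u\in\Uad$ and $a\in D(\beta)$, we have $\theta=\gamma(a)$ and $mu=0$ a.e.\ on $\{\phi=a\}$. If $\gamma(a)\ne0$, then $\{\phi=a\}\cap((0,T)\times\Omega_*)$ is null.
\end{proposition}

\begin{proof}
By \eqref{stamp} and the second equation in \eqref{state}, $\theta=\gamma(a)$ a.e.\ on $\{\phi=a\}$. Applying \eqref{stamp} to $\theta$, the first equation gives $mu=0$ a.e.\ there.

Let $A$ be one of the countably many components of $\Omega_*$, and let
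\[
U:=(\phi-a,\ \nabla\phi,\ \theta-\gamma(a)).
\]
Adjoining $\nabla\phi$ to the unknowns turns the coupling term $\dt\phi$ into a first order term. Indeed, in $(0,T)\times A$,
\begin{align*}
(\dt-\Delta)(\phi-a)&=(\theta-\gamma(a))-(\gamma(\phi)-\gamma(a)),\\
(\dt-\Delta)\nabla\phi&=\nabla\theta-\gamma'(\phi)\nabla\phi,\\
(\dt-\Delta)(\theta-\gamma(a))&=-\operatorname{div}\nabla\phi-(\theta-\gamma(a))+(\gamma(\phi)-\gamma(a)).
\end{align*}
So Lemma~\ref{lem:uc} applies. Moreover, $U=0$ a.e.\ on $\{\phi=a\}$. If this set has positive measure in $(0,T)\times A$, then $\theta(t,\cdot)=\gamma(a)$ in all of $A$ for some $t\in(0,T)$. But $\theta(t,\cdot)$ is continuous in $\oO$ and vanishes on $\Gamma$, which meets $\overline A$. Hence $\gamma(a)=0$.
\end{proof}

\section{Existence of an optimal control}\label{sec:ex}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
The first assertion follows from Proposition~\ref{prop:plateau}. Let $\{u_n\}$ be a minimizing sequence converging weakly star to $u\in\Uad$. Then $\phi_n\to\phi$ uniformly and $\theta_n\to\theta$ in $L^2(Q)$. The functions $F(z,\cdot)$ are continuous outside a fixed countable set. For each $a$ in this set, $F(z,\cdot)$ is l.s.c.\ at $a$ for a.a.\ $z\in\{\phi=a\}$, by the first assertion. So $F(z,\phi(z))\le\liminf F(z,\phi_n(z))$ a.e. The integrands have a common integrable lower bound, and Fatou's lemma shows that $u$ is optimal.
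\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exE}]
The integrand of $\Jrel_E$ is l.s.c., so Theorem~\ref{thm:ex} provides a minimizer. The first assertion of that theorem also gives i).

To prove ii), fix $u\in\Uad$ and let $Y:=\{|\phi|=\eps\}$. Up to a null set $Y\subset P$, and $u=0$ a.e.\ on $Y$ by Proposition~\ref{prop:plateau}. Let $X$ be the space of functions $h$ that vanish outside $Y$ and satisfy $|h|\le k\min\{\umax,-\umin\}$ on $Y$ for some $k$. It is dense in $L^2(Y)$, and $u+sh\in\Uad$ for $h\in X$ and small $s$.

We claim that the restrictions $\Phi_h|_Y$, $h\in X$, are dense in $L^2(Y)$, the linearization being taken at $u$. Let $f\in L^2(Y)$ be orthogonal to all of them, and extend $f$ by zero. By \cite[Section~6]{CGMR}, the system
\[
-\dt p-\Delta p-q=0,\qquad-\dt q-\Delta q+\gamma'(\phi)q-\dt p=f,
\]
with $p=\dn q=0$ on $\Sigma$ and $p(T)=q(T)=0$, has a solution in $\W_2\times\W_2$. Integration by parts gives $\int_Qmph=\int_Qf\Phi_h=0$ for $h\in X$, so $p=0$ a.e.\ on $Y$. By \eqref{stamp} and the two equations, first $q$ and then $f$ vanish a.e.\ on $Y$. This proves the claim.

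Now let $f_0:=\sign(\phi)(1-2\chi_E)$ on $Y$, take $h\in X$, and let $\phi_s$ be the phase of $u+sh$. Outside $Y$, $g(\phi_s)\to g(\phi)$ pointwise. At points of $Y$ where $f_0\Phi_h>0$, Lemma~\ref{lem:lin} gives $g(\phi_s)=\chi_E$ for small $s>0$. Therefore
\[
\limsup_{s\searrow0}\J_E(u+sh)\le\Jrel_E(u)+\tfrac12|Y\cap\{f_0\Phi_h\le0\}|\le\Jrel_E(u)+\tfrac12\|\Phi_h-f_0\|^2_{L^2(Y)} .
\]
By the claim, $\inf\J_E\le\Jrel_E(u)$. Since $\Jrel_E\le\J_E$, ii) follows.

For iii), let $\J_n$ be the functional with $g_n$. As $\J_n(v)\to\J_E(v)$ for each $v\in\Uad$, we have $\limsup\J_n(u_n)\le\inf\J_E=\min\Jrel_E$. Suppose that $u_n\to u$ weakly star along a subsequence. Then $g_n(\phi_n)\to g(\phi)$ wherever $|\phi|\ne\eps$, while the integrand of $\Jrel_E$ vanishes where $|\phi|=\eps$. Hence $\Jrel_E(u)\le\liminf\J_n(u_n)$ along that subsequence, and iii) follows.
\end{proof}

\section{Variations of the cost functional}\label{sec:var}

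In this section $u^*\in\Uad$ is arbitrary.

\begin{lemma}\label{lem:level}
For $\psi\in C_c(\cR)$, the function $A_\psi(r):=\int\psi\,d\sigma_r$ is finite, continuous and compactly supported, and
\begin{equation}\label{coarea}
\int_Q\psi\,f(\phi^*)=\int_\R A_\psi(r)f(r)\,dr\qquad\text{for all bounded Borel }f.
\end{equation}
Moreover, for every $j$ and every $k\in\R$,
\begin{equation}\label{constdir}
\lim_{s\searrow0}\frac1s\int_Q\psi\,\bigl(G_j(y_j+sk)-G_j(y_j)\bigr)=k\int\psi\,d\omega_j .
\end{equation}
In particular, $K_j\cap\cR=\emptyset$.
\end{lemma}

\begin{proof}
By a partition of unity, we may assume that $\psi\ge0$ is supported in a small neighborhood of a point $z_0\in\cR$.

Suppose that (R2) holds at $z_0$. Near $z_0$, let $t=\tau(r,x)$ be the solution of $\phi^*(t,x)=r$, when there is one. The area formula for graphs gives
\[
A_\psi(r)=\int_\Omega\frac{\psi}{|\dt\phi^*|}(\tau(r,x),x)\,dx,
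\]
where the integrand is $0$ if there is no solution. The integrand is bounded and continuous in $r$, so $A_\psi$ is continuous. A change of variable gives \eqref{coarea}.

If (R1) holds and $x_0\in\Omega$, argue in the same way with a space variable in place of $t$. If (R1) holds and $x_0\in\Gamma$, flatten the boundary first. Since $\dn\phi^*=0$, some tangential derivative is nonzero, and we use the corresponding variable. The coordinate lines through points of $Q$ then stay in $Q$, so the same formula holds with the Jacobian as an additional continuous factor.

Suppose now that (R3) holds. On a small set $(t_1,t_2)\times B$ around $z_0$, with $B$ a cube, we have $|D^2\phi^*|\le C$ and $|\nabla\phi^*(t,x)-\nabla\phi^*(t,x')|\ge c|x-x'|$. For fixed $t$, the set
\[
B_{t,\rho}:=\{x\in B:\rho/2<|\nabla\phi^*(t,x)|\le\rho\}
\]
has diameter at most $C\rho$. It is thus covered by a bounded number of boxes in $B$, with sides at most $c\rho$, on each of which one partial derivative of $\phi^*$ has modulus at least $\rho/4$. It follows that $|B_{t,\rho}\cap\{r<\phi^*<r+s\}|\le C\rho^2\cdot s/\rho$. For each $t$, the gradient has at most one zero in $B$. Summing over dyadic values of $\rho$ and integrating in time, we get
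\begin{equation}\label{morse}
\bigl|\{z\in(t_1,t_2)\times B:\ |\nabla\phi^*|\le\rho,\ r<\phi^*<r+s\}\bigr|\le C\rho s
\end{equation}
for all $r\in\R$ and $\rho,s>0$.

Let $\psi_\rho:=\psi\,\xi(|D\phi^*|/\rho)$, where $\xi$ is continuous and nondecreasing, with $\xi=0$ on $[0,1/2]$ and $\xi=1$ on $[1,\infty)$. The previous cases apply to $\psi_\rho$. For $\rho'<\rho$, \eqref{morse} bounds all averages of the continuous function $A_{\psi_{\rho'}}-A_{\psi_\rho}\ge0$ by $C\rho$. Hence $A_{\psi_\rho}$ converges uniformly as $\rho\searrow0$. By monotone convergence the limit is $A_\psi$, and \eqref{coarea} passes to the limit.

Finally, by \eqref{coarea} and Fubini's theorem, the quotient in \eqref{constdir} equals
\[
\int_\R\Bigl(\frac1s\int_{a-sk}^aA_\psi(e_jr)\,dr\Bigr)dG_j(a),
\]
which tends to $k\int A_\psi(e_ja)\,dG_j(a)=k\int\psi\,d\omega_j$. Choosing $k=1$ and $\psi\ge0$ equal to $1$ near a point of $\cR$ gives \eqref{thin} at that point.
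\end{proof}

We now fix $j$ and drop this index. The measure $\omega$ is concentrated on $\{y\in\supp dG\}$, and $\ow=0$ outside $\supp w$. So $\ow\omega$ is concentrated on $I$. If \eqref{thin} holds on an open set $U$, then \eqref{constdir} shows that $\omega(U\cap\cR)<\infty$. Consequently,
\begin{equation}\label{finite}
\omega(L\cap\cR)<\infty\qquad\text{for every compact }L\subset I\setminus K.
\end{equation}

Let $\hat\Psi\in C(\oQ)$ be negative on $K$, and fix $\eta_0>0$ such that $\hat\Psi<-\eta_0$ on $K$. Define the compact sets
\[
S:=I\setminus\cR,\qquad S':=S\cap\{\hat\Psi\le-\eta_0\},\qquad S'':=S\cap\{\hat\Psi\ge-\eta_0\}.
\]
Then $K\subset S'$ and $K\cap S''=\emptyset$. The set
\[
\cO:=\{\Psi\in C(\oQ):\Psi<0\text{ on }S'\}
\]
is an open convex cone containing $\hat\Psi$. The next lemma replaces the differentiability of the cost. Maxima over the empty set are $0$.

\begin{lemma}\label{lem:upper}
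There is a constant $C_*$ such that, for $\Psi\in\cO$ and $\Psi_s\to\Psi$ in $C(\oQ)$,
\[
\limsup_{s\searrow0}\frac1s\int_Qw\,\bigl(G(y+s\Psi_s)-G(y)\bigr)\le\cP(\Psi),
\]
where
\[
\cP(\Psi):=\int_\cR\max\{\ow\Psi,\uw\Psi\}\,d\omega+C_*\max_S\Psi^+\ \in[-\infty,+\infty).
\]
\end{lemma}

\begin{proof}
The compact set $I\cap\{\Psi\ge0\}$ does not meet $K$, so $\cP(\Psi)<+\infty$ by \eqref{finite}. Write $f_s:=w\,(G(y+s\Psi_s)-G(y))/s$, and let $\zeta\in C_c(\cR)$ with $0\le\zeta\le1$.

\emph{The nondegenerate part.} Given $\eta>0$, write $\zeta$ as a finite sum of nonnegative functions $\zeta_i\in C_c(\cR)$, supported in open sets $U_i$ of diameter less than $\eta$. Let $k_i:=\eta+\sup_{U_i}\Psi$. Let $m_i$ be the essential supremum of $w$ on $U_i$ if $k_i\ge0$, and its essential infimum if $k_i<0$. As $G$ is nondecreasing, for small $s$ we have $sf_s\le m_i(G(y+sk_i)-G(y))$ a.e.\ in $U_i$. By \eqref{constdir},
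\[
\limsup_{s\searrow0}\int_Q\zeta f_s\le\int\sum_i\zeta_i\,m_ik_i\,d\omega .
\]
As $\eta\searrow0$, the last integrand stays bounded, and its upper limit is at most $\zeta\max\{\ow\Psi,\uw\Psi\}$ at every point. By Fatou's lemma,
\begin{equation}\label{part1}
\limsup_{s\searrow0}\int_Q\zeta f_s\le\int\zeta\max\{\ow\Psi,\uw\Psi\}\,d\omega .
\end{equation}

\emph{The degenerate part.} By compactness, there are an open set $U\supset S''$ and a constant $C_0$, both independent of $\Psi$, such that $\int_U(G(y+s)-G(y))\le C_0s$ for small $s>0$. Let $\tau>\max_S\Psi^+$, and let $\eta>0$ be such that $\Psi<-\eta$ on $S'$. The open set
\[
U':=\{\Psi<-\eta\}\cup\bigl(U\cap\{\Psi<\tau\}\bigr)
\]
contains $S$. So $I\setminus U'$ is a compact subset of $\cR$. Suppose that $\zeta=1$ in a neighborhood of it. Then $(\supp(1-\zeta)\cap\supp w)\setminus U'$ is compact and disjoint from $I$, and on it $y$ stays at a positive distance from $\supp dG$. For small $s$ we therefore have:
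\begin{itemize}
\item $(1-\zeta)f_s=0$ a.e.\ outside $U'$;
\item $f_s\le0$ on $\{\Psi<-\eta\}$;
\item $sf_s\le\|w\|_\infty(G(y+2\tau s)-G(y))$ on $U\cap\{\Psi<\tau\}$.
\end{itemize}
Hence $\limsup\int_Q(1-\zeta)f_s\le2C_0\|w\|_\infty\tau$. Add this to \eqref{part1}, let $\zeta$ increase to $1$ on $\cR$, and then let $\tau\searrow\max_S\Psi^+$. The assertion follows with $C_*:=2C_0\|w\|_\infty$.
\end{proof}

\section{Necessary optimality conditions}\label{sec:opt}

Theorems~\ref{thm:main}\,i) and \ref{thm:ae} both follow from one multiplier rule.

\begin{proposition}\label{prop:rule}
Let $\cC\subset\R\times C(\oQ)^N$ be a convex cone. Assume that for each $(l,\Psi)\in\cC$ there are functions $\Psi_{j,s}\to\Psi_j$ in $C(\oQ)$ with
\begin{equation}\label{hyp}
l+\liminf_{s\searrow0}\frac1s\sum_j\int_Qw_j\bigl(G_j(y_j+s\Psi_{j,s})-G_j(y_j)\bigr)\ge0 .
\end{equation}
Assume also that some $(\hat l,\hat\Psi)\in\cC$ satisfies $\hat\Psi_j<0$ on $K_j$ for all $j$. Then there are measures $\mu_j$ satisfying \eqref{mult} such that
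\[
l+\sum_j\int\Psi_j\,d\mu_j\ge0\qquad\text{for all }(l,\Psi)\in\cC .
\]
\end{proposition}

\begin{proof}
Let $S_j$, $\cO_j$ and $\cP_j$ be constructed from $\hat\Psi_j$ as in Section~\ref{sec:var}. By \eqref{hyp} and Lemma~\ref{lem:upper},
\begin{equation}\label{primal}
l+\sum_j\cP_j(\Psi_j)\ge0\qquad\text{if }(l,\Psi)\in\cC\text{ and }\Psi_j\in\cO_j\text{ for all }j .
\end{equation}
In particular $\cP_j(\hat\Psi_j)>-\infty$, so $\uw_j\omega_j$ is finite on $\{\hat\Psi_j\le-\eta_0\}$. By \eqref{finite} it is finite on the rest of $\cR$ as well. Thus $\cP_j$ is real-valued on $\cO_j$. It is sublinear and nondecreasing, hence locally bounded above, hence continuous.

It follows that
\[
\mathcal A:=\Bigl\{(l,\Psi)\in\R\times\prod_j\cO_j:\ l+\sum_j\cP_j(\Psi_j)<0\Bigr\}
\]
is a nonempty open convex cone. By \eqref{primal} it does not meet $\cC$. The Hahn--Banach theorem gives a number $\lambda$ and finite signed measures $\mu_j$ such that $\lambda l+\sum_j\int\Psi_j\,d\mu_j$ is negative on $\mathcal A$ and nonnegative on $\cC$.

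Since $(l,\hat\Psi)\in\mathcal A$ for all sufficiently negative $l$, we have $\lambda\ge0$. If $\lambda=0$, then $\sum_j\int\hat\Psi_j\,d\mu_j$ would be both negative and nonnegative. So we may take $\lambda=1$. Letting $l\nearrow-\sum_j\cP_j(\Psi_j)$, and scaling all components but one to zero, we obtain
\[
\int\Psi\,d\mu_j\le\cP_j(\Psi)\qquad\text{for all }\Psi\in\cO_j .
\]
If $\psi\in C(\oQ)$ and $\psi\le0$ on $S_j$, then $\psi+\eta\hat\Psi_j\in\cO_j$ for $\eta>0$. By subadditivity, and letting $\eta\searrow0$,
\[
\int\psi\,d\mu_j\le\int_\cR\max\{\ow_j\psi,\uw_j\psi\}\,d\omega_j .
\]
The right-hand side is nonpositive whenever $\psi\le0$ on $I_j$. Hence $\mu_j\ge0$ and $\supp\mu_j\subset I_j$. Taking $\pm\psi$ with $0\le\psi\in C_c(\cR)$ gives the two inequalities in \eqref{mult}.
\end{proof}

In the following proofs, $\mathcal T:=\{k(u-u^*):k\ge0,\ u\in\Uad\}$ is the convex cone of feasible directions, and
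\[
\ell(h):=\int_Q\bigl(\kappa(\theta^*-\theta_Q)\Theta_h+\partial_rF_0(\cdot,\phi^*)\Phi_h\bigr).
\]
By Lemma~\ref{lem:lin} and dominated convergence, $\ell(h)$ is the derivative in the direction $h$ of the terms of $\J$ that do not involve the $G_j$. Inserting $(\Theta_h,\Phi_h)$ in \eqref{adj} gives
\begin{equation}\label{duality}
\int_Qmph=\lambda\ell(h)+\int\Phi_h\,d\mu .
\end{equation}
If this quantity is nonnegative on $\mathcal T$, then \eqref{VI} holds: choose $u=\umin$ on $\{mp>0\}$, $u=\umax$ on $\{mp<0\}$ and $u=u^*$ elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
i) Let $\cC:=\{(\ell(h),(e_j\Phi_h)_j):h\in\mathcal T\}$. For $h\in\mathcal T$ and small $s>0$, the control $u^*+sh$ is admissible and $\J(u^*+sh)\ge\J(u^*)$. This is \eqref{hyp} with $\Psi_{j,s}:=e_j(\phi_s-\phi^*)/s$, which converges uniformly by Lemma~\ref{lem:lin}. Condition \eqref{slater} provides $(\hat l,\hat\Psi)$. Now apply Proposition~\ref{prop:rule} and \eqref{duality}.

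ii) The functions in $C(\oQ)$ that are negative on $K^+$ and positive on $K^-$ form an open convex cone. It is nonempty because $K^+\cap K^-=\emptyset$, and by assumption it does not meet $\{\Phi_h:h\in\mathcal T\}$. Separation gives a measure $\mu\ne0$ such that $\int\Phi_h\,d\mu\ge0$ on $\mathcal T$, and $\int\psi\,d\mu\le0$ whenever $\psi\le0$ on $K^+$ and $\psi\ge0$ on $K^-$. The second property gives the supports of the positive and negative parts. The first gives \eqref{VI}, by \eqref{duality} with $\lambda=0$.

Suppose that $p=q=0$. By \eqref{adj}, $\mu$ annihilates all products $a(t)v(x)$ with $a\in C^1([0,T])$, $a(0)=0$, $v\in W^{2,3}(\Omega)$ and $\dn v=0$. These $v$ are dense in $C(\oO)$. Indeed, given a smooth $f$, the trace theorem \cite[Theorem~1.5.1.2]{Gri} yields $f_1\in W^{2,3}(\Omega)$ with $f_1=0$ and $\dn f_1=\dn f$ on $\Gamma$. Then take $v=f-\zeta f_1$, with a cutoff $\zeta$ equal to $1$ near $\Gamma$ and supported in a thin neighborhood of $\Gamma$. Hence $\mu$ is concentrated on $\{0\}\times\oO$. This set does not meet $\supp\mu$, which contradicts $\mu\ne0$.
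\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:E}]
Use the representation \eqref{model} or its relaxed variant. Then $\omega_1=\omega_4=\sigma_\eps$, $\omega_2=\omega_3=\sigma_{-\eps}$, and
\begin{align*}
I_1&\subset\overline E\cap\{\phi^*=\eps\},& I_2&\subset\overline E\cap\{\phi^*=-\eps\},\\
I_3&\subset\overline{Q\setminus E}\cap\{\phi^*=-\eps\},& I_4&\subset\overline{Q\setminus E}\cap\{\phi^*=\eps\}.
\end{align*}
As $K_j\subset I_j\cap Z$, the sets $K^+=K_1\cup K_3$ and $K^-=K_2\cup K_4$ can meet only in $Z\cap\partial E$, which is empty. By Lemma~\ref{lem:reg} and the assumption on $\phi_0$, condition (R1) holds at every point of $\{|\phi^*|=\eps\}$ with $t=0$. Thus one of the two parts of Theorem~\ref{thm:main} applies.

In case i), $\sign(\phi^*)\mu=(\mu_1+\mu_2)-(\mu_3+\mu_4)$. On $\cR$, by \eqref{mult}, both brackets have densities in $[0,\frac12]$ with respect to $\sigma_\eps+\sigma_{-\eps}$. These densities are $\frac12$ and $0$ on $\overline E\setminus\partial E$, and they are $0$ and $\frac12$ outside $\overline E$. We define $\hat\chi$ on $\partial E$ as $\frac12$ plus their difference. In case ii), $\mu$ vanishes on $\cR$ and $\hat\chi$ may be chosen freely on $\partial E$.

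In both cases, $\sign(\phi^*)\mu$ is nonnegative on $Z\cap\overline E$ and nonpositive on $Z\setminus\overline E$. So \eqref{muE} holds with $\nu$ equal to the restriction of $2|\mu|$ to $Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bang}]
The first assertion restates \eqref{VI}. Let $\kappa=0$. In $O:=Q\cap\{|\phi^*|\ne\eps\}$, the adjoint system holds in the sense of distributions with zero right-hand sides. Interior regularity for the first equation gives $p\in\W_{3/2,\rm loc}(O)$, and then the second equation gives the same for $q$. By bootstrapping, $U:=(p,\nabla p,q)\in\W_{r,\rm loc}(O)$ for all $r<\infty$. Moreover,
\[
(\dt+\Delta)U=\bigl(-q,\ -\nabla q,\ \gamma'(\phi^*)q+q+\operatorname{div}\nabla p\bigr).
\]
By \eqref{stamp} and the first equation, $U=0$ a.e.\ on $O\cap\{p=0\}$. Lemma~\ref{lem:uc} now shows that, for a.a.\ $t$ and each component $A$, either $U(t)=0$ in $A$ or $p(t)\ne0$ a.e.\ in $A$.
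\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
A nondecreasing left continuous function is l.s.c., so the last assertion follows from Theorem~\ref{thm:ex}. For the first one we may assume $b=0$. If $h\in\mathcal T$ and $\tau\in\R$, then
\[
\J^{s\tau}(u^*+sh)\ge\cV(s\tau)=\J(u^*)+s\tau\cV'(0)+o(s)\qquad\text{as }s\searrow0 .
\]
Hence \eqref{hyp} holds, with $\Psi_{j,s}:=e_j(\phi_s-\phi^*)/s+\tau$, on the cone
\[
\cC:=\bigl\{\bigl(\ell(h)-\tau\cV'(0),\,(e_j\Phi_h+\tau)_j\bigr):\ h\in\mathcal T,\ \tau\in\R\bigr\}.
\]
The element with $h=0$ and $\tau=-1$ serves as $(\hat l,\hat\Psi)$, whatever the sets $K_j$ are. In the conclusion of Proposition~\ref{prop:rule}, the choice $\tau=0$ gives \eqref{VI}. The choices $h=0$, $\tau=\pm1$ give $\sum_j\mu_j(\oQ)=\cV'(0)$.
\end{proof}

\section{Counterexamples}\label{sec:examples}

We prove Theorem~\ref{thm:examples}. Assume $0\in\Omega$ and write $z=(x_1,z')$ with $z'=(t,x_2,x_3)$. Let $B:=(-\rho,\rho)\times B'$ be compactly contained in $Q$, where $\rho>0$ and the ball $B'$ are small. In each example we choose $\phi^*:\oQ\to(0,r_0]$ with $\phi^*-r_0\in C_c^\infty(Q)$, and set
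\[
\theta^*:=\dt\phi^*-\Delta\phi^*+\gamma(\phi^*),\qquad u^*:=\dt\theta^*-\Delta\theta^*+\dt\phi^* .
\]
Since $\gamma(r_0)=0$, the function $\theta^*$ has compact support in $Q$. So $(\theta^*,\phi^*)$ is the state of the bounded control $u^*$. We take $M>\|u^*\|_\infty$.

\medskip\noindent{\bf Nonexistence.}
Choose $\phi^*\ge\eps$ with $\phi^*=\eps$ on $B$, and let $\theta_Q:=\theta^*$. For every $E\subset B$ we have $\Jrel_E(u^*)=0$, so $\inf\J_E=0$ by Theorem~\ref{thm:exE}\,ii). Suppose that $\J_E(u)=0$.

If $\kappa>0$ and $E=\emptyset$, then $\theta=\theta^*$. Hence $\phi=\phi^*$ and $\J_E(u)\ge|B|/2$, a contradiction. If $\kappa=0$, let $E$ be open and dense in $B$, with $|E|<|B|$. The closed set $\{|\phi|\le\eps\}$ agrees with $E$ up to a null set. It therefore contains $E$, and hence $B$, again a contradiction. This proves i).

\medskip\noindent{\bf The states for ii) and iii).}
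In both cases $E:=\{\phi^*\le\eps\}$ and $\kappa=1$.

For ii), choose $\phi^*$ so that $E$ is a closed ball in $Q$ containing $\overline B$ in its interior, $D\phi^*\ne0$ on $\partial E$, and $\phi^*=\eps-x_1^2$ in $B$. To obtain it, take a suitable radial function and glue it to $\eps-x_1^2$ by a cutoff supported inside the ball. Then $Z\cap\partial E=\emptyset$ and $\{0\}\times B'\subset Z$.

For iii), take $\phi^*:=r_0+\zeta\,(\eps+x_1^3-r_0)$, where $\zeta\in C_c^\infty(Q;[0,1])$ equals $1$ on $B$ and is supported in $\{|x_1|<2\rho\}$. Then $E\cap B=B\cap\{x_1\le0\}$, and $E$ does not meet $\{x_1>0\}$.

In the two cases define, respectively,
\[
\Lambda(v):=-\int_{B'}v(0,z')\,dz'\qquad\text{and}\qquad\Lambda(v):=\int_{B'}\partial_{x_1}v(0,z')\,dz' .
\]
With $d(u):=|E\,\triangle\,\{|\phi|\le\eps\}|$, we claim that
\begin{equation}\label{exact}
\Lambda(\phi-\phi^*)\ge-C\,d(u)\qquad\text{for all }u\in\Uad .
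\end{equation}
By Lemma~\ref{lem:reg}, a single constant $L$ bounds $\phi$, $\partial_{x_1}\phi$ and $\partial^2_{x_1}\phi$ on $B$ for all $u\in\Uad$.

In case ii), suppose that $a:=\phi(0,z')-\eps>0$. Then $\phi(\cdot,z')>\eps$ on the segment $|x_1|<\min\{\rho,a/L\}$, which lies in $E$ and has length at least $ca$. Integration in $z'$ gives \eqref{exact}.

In case iii), suppose first that $\phi(0,z')<0$ for some $z'\in B'$. With $\delta:=\min\{\rho/2,\eps/(4L)\}$ we have $\phi(\delta,z')<\eps/4$. Since $\phi_0=r_0$, the function $\phi$ takes the value $\eps/2$ at the same space point at some earlier time. The admissible phases are equicontinuous by Proposition~\ref{prop:known}. Hence $\{|\phi|\le\eps\}\cap\{x_1>0\}$ has measure at least $c$, so $d(u)\ge c$. As $\Lambda(\phi-\phi^*)$ is bounded, \eqref{exact} holds.

Otherwise $\phi(0,\cdot)\ge0$ on $B'$. Suppose that $a:=-\partial_{x_1}\phi(0,z')>0$, and put $\tau:=\min\{\rho,a/L,\eps/L\}\ge ca$. On $(-\tau,\tau)$, the function $\phi(\cdot,z')$ is decreasing and larger than $-\eps$. If $\phi(0,z')>\eps$, then $(-\tau,0)\times\{z'\}$ lies in $E\setminus\{|\phi|\le\eps\}$. If $\phi(0,z')\le\eps$, then $(0,\tau)\times\{z'\}$ lies in $\{|\phi|\le\eps\}\setminus E$. Integration in $z'$ again gives \eqref{exact}.

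\medskip\noindent{\bf Optimality of $u^*$.}
The operator $\mathcal Lv:=\dt v-\Delta v+\gamma'(\phi^*)v$ is an isomorphism of $\{v\in\W_2:\dn v=0,\ v(0)=0\}$ onto $L^2(Q)$. By the trace theorem, $\Lambda$ is bounded on that space. So there is $f\in L^2(Q)$ with $\int_Qf\,\mathcal Lv=\Lambda(v)$. We choose $\theta_Q:=\theta^*-\eta f$, with $\eta>0$ small.

Let $u\in\Uad$ and $v:=\phi-\phi^*$. The second state equation gives
\[
\|v\|_{L^4(Q)}\le C\|\theta-\theta^*\|_{L^2(Q)}\qquad\text{and}\qquad|\theta-\theta^*-\mathcal Lv|\le Cv^2 .
\]
Together with \eqref{exact}, this yields
\begin{align*}
\J_E(u)-\J_E(u^*)&=\tfrac12d(u)+\eta\int_Qf(\theta-\theta^*)+\tfrac12\|\theta-\theta^*\|^2_{L^2(Q)}\\
&\ge\bigl(\tfrac12-C\eta\bigr)\bigl(d(u)+\|\theta-\theta^*\|^2_{L^2(Q)}\bigr),
\end{align*}
with $C$ independent of $\eta$. Since $\theta$ determines $\phi$ and $u$, the control $u^*$ is the unique minimizer for small $\eta$.

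\medskip\noindent{\bf The multipliers.}
Let $\lambda$, $\mu$, $p$, $q$ satisfy \eqref{adj} and \eqref{VI}. As $|u^*|<M$, we have $p=0$. Taking first $\Phi=0$ and then $\Theta=0$ in \eqref{adj}, we find
\[
q=-\lambda\eta f\qquad\text{and}\qquad\int\Phi\,d\mu=-\lambda\eta\,\Lambda(\Phi)\quad\text{for all }\Phi\in C_c^\infty(Q).
\]
So $(\lambda,p,q)\ne0$ forces $\lambda>0$. In case ii), $\mu$ then gives positive mass to $\{0\}\times B'\subset Z$, whence $\nu\ne0$. In case iii), $\Lambda$ is a distribution of order one and is not a measure, so no such $\mu$ exists. This completes the proof of Theorem~\ref{thm:examples}.\qed

\begin{thebibliography}{99}

\bibitem{BBR} T. Bayen, K. Boumaza, A. Rapaport, Necessary optimality condition for the minimal time crisis relaxing transverse condition via regularization, ESAIM Control Optim. Calc. Var. {\bf 27} (2021).

\bibitem{BP} T. Bayen, L. Pfeiffer, Second-order analysis for the time crisis problem, arXiv:1902.05290 (2019).

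\bibitem{Cag} G. Caginalp, An analysis of a phase field model of a free boundary, Arch. Rational Mech. Anal. {\bf 92} (1986), 205--245.

\bibitem{Cas} E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim. {\bf 35} (1997), 1297--1327.

\bibitem{CW} E. Casas, D. Wachsmuth, Analysis of optimal control problems with an $L^0$ term in the cost functional, arXiv:2002.04921 (2020).

\bibitem{CCR} G. Cavalleri, P. Colli, E. Rocca, Optimal control for a fourth-order nonisothermal tumor growth model of Caginalp type, arXiv:2604.24108 (2026).

\bibitem{Cla} F.H. Clarke, A new approach to Lagrange multipliers, Math. Oper. Res. {\bf 1} (1976), 165--174.

\bibitem{CGMR} P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, Optimal control for a phase field system with a possibly singular potential, Math. Control Relat. Fields {\bf 6} (2016), 95--112; arXiv:1410.6718.

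\bibitem{CGMR2} P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, Distributed optimal control problems for phase field systems with singular potential, An. \c St. Univ. Ovidius Constan\c ta {\bf 26} (2018), no.~2, 71--85.

\bibitem{CGS} P. Colli, G. Gilardi, J. Sprekels, Optimal control of a phase field system of Caginalp type with fractional operators, WIAS Preprint 2725 (2020).

\bibitem{CMR} P. Colli, G. Marinoschi, E. Rocca, Sharp interface control in a Penrose--Fife model, arXiv:1403.4446 (2014).

\bibitem{CSS1} P. Colli, A. Signori, J. Sprekels, Analysis and optimal control theory for a phase field model of Caginalp type with thermal memory, Commun. Optim. Theory (2022), article 4.

\bibitem{CSS2} P. Colli, A. Signori, J. Sprekels, Optimal control of a nonconserved phase field model of Caginalp type with thermal memory and double obstacle potential, Discrete Contin. Dyn. Syst. Ser. S {\bf 16} (2023).

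\bibitem{dFG} D.G. de Figueiredo, J.-P. Gossez, Strict monotonicity of eigenvalues and unique continuation, Comm. Partial Differential Equations {\bf 17} (1992), 339--346.

\bibitem{DM} A.Ya. Dubovitskii, A.A. Milyutin, Extremum problems in the presence of restrictions, USSR Comput. Math. Math. Phys. {\bf 5} (1965), no.~3, 1--80.

\bibitem{EF} L. Escauriaza, F.J. Fern\'andez, Unique continuation for parabolic operators, Ark. Mat. {\bf 41} (2003), 35--60.

\bibitem{ESS} L. Escauriaza, G. Seregin, V. \v Sver\'ak, $L_{3,\infty}$-solutions of the Navier--Stokes equations and backward uniqueness, Russian Math. Surveys {\bf 58} (2003), 211--250.

\bibitem{Gri} P. Grisvard, ``Elliptic problems in nonsmooth domains'', Pitman, Boston, 1985.

\bibitem{HJ} K.-H. Hoffmann, L.S. Jiang, Optimal control of a phase field model for solidification, Numer. Funct. Anal. Optim. {\bf 13} (1992), 11--27.

\bibitem{LSU} O.A. Lady\v zenskaja, V.A. Solonnikov, N.N. Ural'ceva, ``Linear and quasilinear equations of parabolic type'', Amer. Math. Soc., Providence, RI, 1968.

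\bibitem{Lam} D. Lamberton, \'Equations d'\'evolution lin\'eaires associ\'ees \`a des semi-groupes de contractions dans les espaces $L^p$, J. Funct. Anal. {\bf 72} (1987), 252--262.

\bibitem{Ury} S. Uryasev, Derivatives of probability functions and some applications, Ann. Oper. Res. {\bf 56} (1995), 287--311.

\end{thebibliography}

\end{document}
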